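# How Much Can Be Faked: The Power and Limits of Complementary Data Generation in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Client drift is the main obstacle to federated learning (FL) on heterogeneous data. FedCOG (Ye et al., 2023) proposed to attack it at its source: each client pads its dataset with generated inputs labeled by the global model, and the server averages as usual. We determine how much heterogeneity can be removed in this way for least-squares models.

Differences *within* a curvature scale can be removed. We give a stateless method, `FedFill`, whose round complexity is then logarithmic in both the condition number and the accuracy. FedAvg, FedProx and shared generated data are exponentially slower.

Differences that *couple* distinct scales are inherent. We prove a polynomial lower bound for every regular method whose local training does not increase the local loss, whatever its generator, memory, schedule or randomness. For contractive methods, our upper and lower bounds match up to logarithmic factors when the spread within each scale is constant or the coupling is zero.

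## 1 Introduction

In FL, clients train on their own data and a server averages the resulting models (McMahan et al., 2017). When the datasets differ, the average drifts away from the model that pooled training would give. Drift can be cancelled with gradient corrections (Shamir et al., 2014; Karimireddy et al., 2020), at the price of extra messages or persistent state. Many methods try to avoid this price by changing only what each client trains on.

FedCOG (Ye et al., 2023) makes the strongest case for that approach. It argues that heterogeneity need not be accepted as inherent, because a client can generate the data it lacks and let the global model label them. Its experiments support this view. Its theorem, however, treats a generated set shared by all clients and recovers only the rate of FedAvg. This leaves its central question open: *which heterogeneity can generated data remove, and which is inherent?*

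We answer the question for least squares, where drift already occurs and which any general guarantee must cover. Split the parameter space into orthogonal subspaces, or *scales*, on each of which curvature varies by a factor of at most $\omega$. Let $\delta$ measure how strongly the clients' Hessians couple different scales. Let $\mu$ be the smallest curvature, $\kappa$ the condition number and $\varepsilon$ the relative accuracy.

Our contributions are as follows.

- **Heterogeneity within scales can be removed.** `FedFill` pads every client's data up to a public level and raises that level over time. For $\delta=0$ it needs $O(\omega\log\kappa\log(1/\varepsilon))$ rounds. FedAvg, FedProx and shared generated data need $\Omega(\min\{\kappa,1/\varepsilon\})$ rounds under every schedule.
- **Heterogeneity across scales is inherent.** Every regular method that does not increase local losses needs $\Omega(\min\{\kappa,\delta/(\mu\varepsilon)\}^{1/2})$ rounds. On the same instances, gradient correction converges at a rate independent of $\kappa$.
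- **The bounds are tight for contractive methods.** For constant $\omega$, their optimal round complexity is $\widetilde\Theta(\min\{\kappa,1+\delta/(\mu\varepsilon)\})$, and `FedFill` attains it.

## 2 Related Work

**Client drift.** The biased fixed points of local training were studied by Pathak & Wainwright (2020). Charles & Konečný (2021) describe local training on quadratics as a spectral filter and show a trade-off between speed and accuracy. Wang (2026) determines a frontier for fixed positive filters. We use this filter viewpoint. Our upper bound escapes the trade-off by changing the filter over time, and our lower bound does not require a spectral filter.

**Lower bounds.** Woodworth et al. (2020) and Glasgow et al. (2022) bound Local SGD from below, and Patel et al. (2024; 2026) study it under Hessian similarity. These drift bounds concern a particular algorithm. The algorithm-independent bound of Arjevani & Shamir (2015) is only logarithmic when Hessians differ by at most $\mu$. We obtain polynomial bounds in that regime for a whole design class.

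**Data generation.** VHL (Tang et al., 2022) gives all clients a common virtual dataset. FedCOG generates client-specific data, and its appendix suggests padding class counts up to the client's own largest count. Adding rows to orthogonalize a design and imputing their responses from the current model is the idea of orthogonalizing EM (Xiong et al., 2016). `FedFill` builds on both ideas. Its new ingredient is partial padding to a common, rising level.

## 3 Problem Formulation

There are $K$ clients with weights $p_k$ summing to one. Client $k$ has inputs $A_k$, labels $b_k$ and loss
$$f_k(\theta)=\tfrac12\|A_k\theta-b_k\|^2,\qquad\theta\in\mathbb R^d,$$
with Hessian $H_k=A_k^\top A_k$ and minimizer $m_k$. The goal is the minimizer $\theta^*$ of $\sum_kp_kf_k$. Unmarked matrix norms are operator norms, and $c,C$ denote positive absolute constants.

A *method* starts at $\theta^0=0$. In round $t$, client $k$ returns
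$$\theta_k^t=\mathcal A_{t,k}(A_k,b_k,\theta^0,\dots,\theta^t),$$
and the server sets $\theta^{t+1}=\sum_kp_k\theta_k^t$. The procedures are measurable and may use shared and private random seeds. They see the whole history, so they may keep arbitrary state. For every value of the seeds, we call a method

- a **descent** method if $f_k(\theta_k^t)\le f_k(\theta^t)$ on all inputs;
- **contractive** if $\|\theta_k^t-m_k\|\le\|\theta^t-m_k\|$ on all inputs;
- **regular** if, for each $A_k$, the procedure is differentiable in $(b_k,\theta^0,\dots,\theta^t)$ at the origin, where all models fit the labels exactly.

No continuity in $A_k$ is required. FedProx (Li et al., 2020) and full-batch FedAvg with step sizes at most $1/\|H_k\|$ have all three properties.

The least-squares form of FedCOG generates inputs $\hat x_i$ and returns
$$\theta_k^t=\arg\min_\theta\Big\{f_k(\theta)+\tfrac12\sum_i\langle\hat x_i,\theta-\theta^t\rangle^2\Big\}=\theta^t-(H_k+G_k)^{-1}\nabla f_k(\theta^t),\tag{1}$$
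where $G_k=\sum_i\hat x_i\hat x_i^\top$. This is a descent method for every generator, since the distillation term is nonnegative and vanishes at $\theta^t$. By the second expression, it is regular whenever $G_k$ depends continuously on the labels and on the global and local models.

## 4 Methodology

`FedFill` has the two client-side modules of FedCOG. It differs in how the inputs are generated.

### 4.1 Generation up to a Public Level

Define a smoothed version of $\max\{1,x\}$ by
$$r(x)=\begin{cases}1,&0\le x\le\frac12,\\ 1+\frac12(x-\frac12)^2,&\frac12\le x\le\frac32,\\ x,&x\ge\frac32.\end{cases}$$
At level $\lambda$, client $k$ takes each eigenpair $(h_i,v_i)$ of $H_k$ and generates
$$\hat x_i=\sqrt{\lambda r(h_i/\lambda)-h_i}\;v_i.\tag{2}$$
Poorly covered directions are filled to curvature exactly $\lambda$. Well-covered directions receive nothing.

### 4.2 Local Training with a Rising Level

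The client trains by (1). Once $\lambda$ is at least twice every client's curvature on a scale, all padded datasets have the same Hessian there, so averaging causes no drift on that scale. At the first such level, $\lambda$ is still close enough to the true curvature for fast convergence. Higher levels do not disturb the result. One upward sweep therefore settles all scales.

> **Algorithm 1: `FedFill`.** Inputs: curvature bounds $\mu,L$ and parameters $s,N$.
>
> 1. Let $\lambda_j=2^js\mu$, and let $J$ be the first $j\ge0$ with $\lambda_j\ge2L$.
> 2. For $j=0,\dots,J$, run $N$ rounds. In each round:
>    - every client generates (2) at level $\lambda_j$ and trains by (1);
>    - the server averages the local models.

### 4.3 Discussions

**Compatibility.** The messages are exactly those of FedAvg, so secure aggregation applies unchanged. Clients keep no state and need not know the scales.

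**Skewed frequencies.** For one-hot inputs, $H_k$ is the diagonal matrix of local frequencies, and (2) pads rare categories up to $\lambda$. The same update arises from cross-entropy with KL distillation when the model is a table of class probabilities and the server averages tables. In both cases the local prediction is the weighted mean of the real and generated labels.

## 5 Theoretical Convergence Analysis

**Assumption 5.1 (Curvature).** $\mu I\preceq H_k\preceq LI$ for all $k$. We write $\kappa=L/\mu$.

**Assumption 5.2 (Dissimilarity at the optimum).** $\sum_kp_k\|\nabla f_k(\theta^*)\|^2\le\zeta^2$.

**Assumption 5.3 (Scales).** There is an orthogonal decomposition of $\mathbb R^d$ into subspaces $V$, with projectors $P_V$, such that $D_k=\sum_VP_VH_kP_V$ and $\bar D=\sum_kp_kD_k$ satisfy
$$\max_k\lambda_{\max}(D_k|_V)\le\omega\,\lambda_{\min}(\bar D|_V)\ \text{ for all }V,\qquad\max_k\|H_k-D_k\|\le\delta.$$

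A single scale always gives $\omega\le\kappa$ and $\delta=0$. Commuting Hessians give $\omega\le1/\min_kp_k$ and $\delta=0$, however large $\kappa$ is.

Write $Q_\lambda(H)=(\lambda r(H/\lambda))^{-1}$. By (1) and (2), the local model of `FedFill` is $\theta^t-Q_\lambda(H_k)\nabla f_k(\theta^t)$. Hence `FedFill` is a regular, contractive descent method.

**Lemma 5.4 (Stability of padding).** For positive semidefinite $H$ and $D$,
$$\|Q_\lambda(H)-Q_\lambda(D)\|\le\frac{C\|H-D\|}{\lambda^2},\qquad\|Q_\lambda(H)H-Q_\lambda(D)D\|\le\frac{C\|H-D\|}{\lambda}.$$

**Theorem 5.5 (Heterogeneity within scales can be removed).** Under Assumptions 5.1–5.3, let $s\ge4\omega$. Then `FedFill` uses $T\le N(1+\log_2\kappa)$ rounds, and
$$\|\theta^T-\theta^*\|\le e^{-N/s}\Big(\|\theta^0-\theta^*\|+\frac\zeta\mu\Big)+\frac{C\omega N}{s^2}\cdot\frac{\delta\zeta}{\mu^2}.$$
The last term can be dropped if $s\ge2\kappa$. If $\delta=0$, the lower bound $\mu I$ is needed only for the pooled Hessian, so clients may miss directions entirely.

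Standard local training cannot do this. Neither can the shared-data variant analyzed by Ye et al.

**Proposition 5.6 (Shared data are not enough).** Let $\kappa\ge2$. There is a two-client federation with $d=1$, $\omega=4/3$, $\delta=0$ and $|\theta^0-\theta^*|=\zeta/\mu$ on which
$$|\theta^T-\theta^*|\ge\frac\zeta\mu\Big(\frac1{5(T+1)}-\nu\Big)$$
in each of the following cases:

1. With $\nu=0$, for (1) with $G_1=G_2$ in each round, even if the generator knows both datasets. This includes FedProx.
2. With $\nu=1/(6\kappa)$, for full-batch FedAvg with any step size $\eta_t\le1/L$ and any number $\tau_t$ of local steps in round $t$.

We next show that the term containing $\delta$ is unavoidable. The key lemma says that a client cannot tell how its own geometry deviates from the common one.

**Lemma 5.7 (A client cannot see its own deviation).** Let $X,W$ be independent $n\times n$ matrices with i.i.d. $\mathcal N(0,1/n)$ entries, and let $n\ge\alpha^{-2}$. Let $B$ be a measurable matrix-valued function with $n$ columns and $\|B\|\le1$. Then
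$$\mathbb E_X\big\|\mathbb E_W[B(X+\alpha W)W]\big\|_F^2\le2\alpha^2n.$$
If $B$ is square, then also
$$\mathbb E_X\big\|\mathbb E_W[WB(X+\alpha W)W]\big\|_F^2\le16\alpha^4n.$$

High dimension matters here. In low dimension, nearly identical clients could agree on a common padding target by shared random rounding, a device used by Impagliazzo et al. (2022) for replicability.

**Theorem 5.8 (Heterogeneity across scales is inherent).** Put $q=1$ for contractive methods and $q=2$ for descent methods. Let $0<\delta\le\mu$ and $1\le T^q\le c\kappa$. There are $d$ and $K$, polynomial in $T\mu/\delta$, with the following property.

For every regular method of the given type and every sufficiently small $\zeta>0$, there is an equally weighted federation that satisfies Assumptions 5.1–5.3 with $\omega=2$, has $\|\theta^0-\theta^*\|\le\zeta/\mu$, and gives
$$\|\theta^T-\theta^*\|\ge\frac{c\,\delta\zeta}{\mu^2T^q}$$
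with probability at least $3/4$. Moreover, $\|H_k-H_l\|\le\delta$ for all $k,l$.

**Remark 5.9 (The price of escaping).** The proof also covers protocols with any server optimizer and messages of any dimension, provided the server sees only averages and all maps vanish and are differentiable at the origin. Suppose that:

- uploads have norm at most $\Lambda\|m_k\|$ when all broadcasts are zero;
- to first order, an error in one average changes the output by at most $\Gamma$ times its norm.

Then the theorem holds with $\Lambda\Gamma T$ in place of $T^q$. A faster protocol of this kind must therefore amplify aggregation errors.

**Corollary 5.10 (Round complexity).** Let $2\le\omega\le\kappa$, $0\le\delta\le\mu$ and $0<\varepsilon\le1/2$. Let $R$ be the least number of rounds in which regular contractive methods guarantee error $\varepsilon\zeta/\mu$ with probability at least $1/2$. The guarantee must hold for all $\zeta>0$ and all federations satisfying Assumptions 5.1–5.3 with $\|\theta^0-\theta^*\|\le\zeta/\mu$. Then
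$$c\max\Big\{\min\Big(\omega,\frac1\varepsilon\Big),\ \min\Big(\kappa,\frac{\delta}{\mu\varepsilon}\Big)\Big\}\le R\le\widetilde O\Big(\min\Big\{\kappa,\ \omega\Big(1+\frac\delta{\mu\varepsilon}\Big)\Big\}\Big),$$
where $\widetilde O$ hides powers of $\log\kappa$ and $\log(1/\varepsilon)$.

The bounds match up to these factors when $\omega$ is constant. They also match when $\delta=0$ and $\varepsilon\le1/\omega$. All proofs are in the appendix.

## 6 Comparisons with Existing Methods

The table lists the rounds needed for error $\varepsilon\zeta/\mu$ when $\omega=2$.

| Method | $\delta=0$ | $0<\delta\le\mu$ |
|---|---|---|
| FedAvg, any schedule | $\Omega(\min\{\kappa,1/\varepsilon\})$ | $\Omega(\min\{\kappa,1/\varepsilon\})$ |
| FedProx or shared generated data | $\Omega(1/\varepsilon)$ | $\Omega(1/\varepsilon)$ |
| **`FedFill`** | $O(\log\kappa\log(1/\varepsilon))$ | $\widetilde O(\min\{\kappa,1+\delta/(\mu\varepsilon)\})$ |
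| Any regular contractive method | – | $\Omega(\min\{\kappa,\delta/(\mu\varepsilon)\})$ |
| Any regular descent method | – | $\Omega(\min\{\kappa,\delta/(\mu\varepsilon)\}^{1/2})$ |

The instances of Theorem 5.8 are easy for gradient correction. The error matrix of DANE (Shamir et al., 2014) is $\sum_kp_kH_k^{-1}(H_k-\sum_lp_lH_l)$, which has norm at most $\delta/\mu$ on them. For $\delta\le\mu/2$, DANE thus halves the error every two rounds. No continuous generator in (1) can match this.

## 7 Conclusion and Future Works

Generated data can remove heterogeneity within curvature scales, with an exponential saving in rounds and no change to the FedAvg protocol. No regular descent method can remove heterogeneity that couples scales at such a rate.

Three limitations remain. The upper bound is proved for least squares and not for deep networks. For descent methods that are not contractive, the optimal error lies between the orders $T^{-2}$ and $T^{-1}$. The lower bound also needs regularity, which excludes coding messages in the digits of the model, but also idealized generators that rescale an arbitrarily small disagreement to unit size.

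## A Appendix

### A.1 Preliminaries and Proof of Lemma 5.4

The function $r$ is nondecreasing, has a Lipschitz derivative, and satisfies $r(x)\ge\max\{1,x\}$. The function $\chi(x)=x/r(x)$ takes values in $[0,1]$. It is nondecreasing, because $r-xr'=9/8-x^2/2\ge0$ on $[1/2,3/2]$. Note that $Q_\lambda(H)H=\chi(H/\lambda)$.

Extend $r(x)-x$ from $[0,\infty)$ to a compactly supported function $\gamma$ on $\mathbb R$ with Lipschitz derivative. Since $\gamma',\gamma''\in L^2$, Cauchy–Schwarz and Plancherel give $\int|\xi\hat\gamma(\xi)|\,d\xi<\infty$. Symmetric matrices satisfy $\|e^{i\xi H}-e^{i\xi D}\|\le|\xi|\|H-D\|$.

By Fourier inversion, $Z=\lambda r(H/\lambda)$ and $Z'=\lambda r(D/\lambda)$ therefore satisfy $\|Z-Z'\|\le C\|H-D\|$. The lemma follows from
$$Z^{-1}-Z'^{-1}=Z^{-1}(Z'-Z)Z'^{-1},$$
$$Z^{-1}H-Z'^{-1}D=Z^{-1}\big[(H-D)+(Z'-Z)Z'^{-1}D\big],$$
together with $Z,Z'\succeq\lambda I$ and $\|Z'^{-1}D\|\le1$. ∎

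### A.2 Proof of Theorem 5.5

Since $s\ge4$, we have $J\le\log_2\kappa$, which bounds $T$. Let $g_k=\nabla f_k(\theta^*)$, so that $\sum_kp_kg_k=0$. At level $\lambda$, the error $e^t=\theta^t-\theta^*$ obeys
$$e^{t+1}=M_\lambda e^t-v_\lambda,\qquad M_\lambda=I-\sum_kp_k\chi(H_k/\lambda),\qquad v_\lambda=\sum_kp_kQ_\lambda(H_k)g_k.$$
Define $\tilde M_\lambda$ and $\tilde v_\lambda$ by replacing $H_k$ with $D_k$. Let $\tilde e^t$ follow the corresponding recursion from $\tilde e^0=0$. Both $M_\lambda$ and $\tilde M_\lambda$ lie between $0$ and $I$.

**Bounding $\tilde e^t$.** This recursion splits over the scales. Fix $V$, and put
$$h=\max_k\lambda_{\max}(D_k|_V)\le L,\qquad\zeta_V^2=\sum_kp_k\|P_Vg_k\|^2.$$
On $V$ we have $\bar D\succeq\max\{\mu,h/\omega\}I$. There are two cases.

- If $\lambda<2h$, then $\chi(D_k/\lambda)\succeq D_k/(\lambda r(h/\lambda))$. Hence $I-\tilde M_\lambda\succeq\chi(h/\lambda)I/\omega\succeq I/(2\omega)$. Also $\|P_V\tilde v_\lambda\|\le\zeta_V/\lambda_0$.
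- If $\lambda\ge2h$, then $Q_\lambda(D_k)=I/\lambda$ for every $k$. Hence $P_V\tilde v_\lambda=0$ and $\tilde M_\lambda=I-\bar D/\lambda$.

Induction gives $\|P_V\tilde e^t\|\le2\omega\zeta_V/\lambda_0$ for all $t$.

The first level with $\lambda\ge2h$ satisfies $\lambda=s\mu$ or $\lambda<4h$. In either case $\bar D/\lambda\succeq I/s$ on $V$. Its $N$ rounds shrink $P_V\tilde e^t$ by a factor $e^{-N/s}$, and later rounds do not enlarge it. Summing squares over $V$ gives
$$\|\tilde e^t\|\le2\omega\zeta/\lambda_0\quad\text{for all }t,\qquad\|\tilde e^T\|\le e^{-N/s}\zeta/\mu.\tag{3}$$

**Bounding $w^t=e^t-\tilde e^t$.** We have $w^0=e^0$ and
$$w^{t+1}=M_\lambda w^t+(M_\lambda-\tilde M_\lambda)\tilde e^t-(v_\lambda-\tilde v_\lambda).$$
By Lemma 5.4 and (3), the last two terms have total norm at most $C\omega\delta\zeta/(\lambda\lambda_0)$. Over all rounds, these norms sum to at most $2CN\omega\delta\zeta/\lambda_0^2$.

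At the first level, $\chi(H_k/\lambda_0)\succeq\chi(1/s)I=I/s$, so $\|M_{\lambda_0}\|\le1-1/s$. Therefore
$$\|w^T\|\le e^{-N/s}\|e^0\|+2CN\omega\delta\zeta/(s\mu)^2.$$
Adding (3) proves the main bound.

If $s\ge2\kappa$, then $J=0$ and $v_{\lambda_0}=0$, so $\|e^T\|\le e^{-N/s}\|e^0\|$. If $\delta=0$, then $M_\lambda=\tilde M_\lambda$, and the two cases above give $\|M_{\lambda_0}\|\le1-1/s$ without a lower bound on the individual $H_k$. ∎

### A.3 Proof of Proposition 5.6

Take equal weights, $H_1=\mu$, $H_2=2\mu$, $m_1=0$ and $m_2=-3\zeta/(2\mu)$. Then $\theta^*=-\zeta/\mu$, and the gradients at $\theta^*$ are $\mp\zeta$.

In both cases of the proposition, client $k$ moves a fraction $c_k\in[0,1]$ of the way to $m_k$. The normalized error $x_t=\mu(\theta^t-\theta^*)/\zeta$ satisfies $x_0=1$ and
$$x_{t+1}=\Phi_t(x_t),\qquad\Phi_t(x)=\Big(1-\frac{c_1+c_2}2\Big)x+\frac{2c_1-c_2}4.$$

For shared data, $c_2=2c_1/(1+c_1)$, so $2c_1-c_2\ge c_1^2$.

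For FedAvg, put $\xi=\eta_t\mu\le1/\kappa$ and $\tau=\tau_t$. Then $c_k=1-(1-k\xi)^\tau$, and
$$c_1^2-(2c_1-c_2)=(1-\xi)^{2\tau}-(1-2\xi)^\tau\le\tau\xi^2(1-\xi)^{2\tau-2}\le\xi c_1.$$

Thus in both cases $c_2\le2c_1$ and $2c_1-c_2\ge c_1^2-6\nu c_1$. For $x\ge0$, this gives
$$\Phi_t(x)\ge x-\tfrac32c_1(x+\nu)+\tfrac14c_1^2\ge x-\tfrac94(x+\nu)^2.$$
Put $\ell_t=1/(5(t+1))-\nu$. We may assume $\ell_T\ge0$. For $t<T$,
$$\Phi_t(\ell_t)\ge\ell_t-\frac9{100(t+1)^2}\ge\ell_{t+1}.$$
Since $\Phi_t$ is nondecreasing, induction gives $x_T\ge\ell_T$. ∎

### A.4 Proof of Lemma 5.7

Write $X=G/\sqrt n$ and $W=G'/\sqrt n$, where $G,G'$ have standard Gaussian entries. Let $\partial_{kl}$ denote differentiation in $G_{kl}$. In this subsection, $|\cdot|^2$ is the sum of squares of all entries of an array.

**A divergence inequality.** For a smooth $\mathbb R^n$-valued function $v(G)$, define $(\mathcal Dv)_l=\sum_k\partial_{kl}v_k$. We claim that
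$$\mathbb E|\mathcal Dv|^2\le n\,\mathbb E|v|^2+\mathbb E|\nabla v|^2.\tag{4}$$
Both sides split over Hermite degrees. So suppose $v$ has pure degree $m\ge1$. Then $\mathbb E|\nabla v|^2=m\,\mathbb E|v|^2$, and $\phi=\mathcal Dv$ has pure degree $m-1$.

Gaussian integration by parts gives
$$\mathbb E|\phi|^2=\mathbb E\sum_kv_k\psi_k,\qquad\psi_k=\sum_l(G_{kl}\phi_l-\partial_{kl}\phi_l).$$
The Gaussian divergence identity (Nualart, 2006, §1.3) states that
$$\mathbb E\psi_k^2=\mathbb E|\phi|^2+\mathbb E\sum_{l,l'}\partial_{kl}\phi_{l'}\,\partial_{kl'}\phi_l.$$
Applying Cauchy–Schwarz to the last term and summing over $k$,
$$\mathbb E|\psi|^2\le n\,\mathbb E|\phi|^2+\mathbb E|\nabla\phi|^2=(n+m-1)\mathbb E|\phi|^2.$$
A second Cauchy–Schwarz gives $\mathbb E|\phi|^2\le(n+m-1)\mathbb E|v|^2$, which proves (4). Transposing $G$ proves the same inequality for $(\mathcal D'v)_i=\sum_j\partial_{ij}v_j$.

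**Smoothing.** Let $\bar B(G)=\mathbb E_WB(X+\alpha W)$. This function is smooth, with
$$\alpha\,\partial_{kl}\bar B=\mathbb E_W[G'_{kl}B],\qquad\alpha^2\partial_{ij}\partial_{kl}\bar B=\mathbb E_W\big[(G'_{ij}G'_{kl}-\mathbf 1_{(i,j)=(k,l)})B\big].\tag{5}$$
Since $|B|^2\le n$, Bessel's inequality and $\alpha^{-2}\le n$ give
$$|\bar B|^2\le n,\qquad|\nabla\bar B|^2\le n/\alpha^2\le n^2,\qquad|\nabla^2\bar B|^2\le2n/\alpha^4\le2n^3.$$

Let $\mathcal D$ act on each row of a matrix and $\mathcal D'$ on each column. Both commute with differentiation, so (4) yields
$$\mathbb E|\mathcal D\bar B|^2\le2n^2,\qquad\mathbb E|\nabla\mathcal D\bar B|^2\le3n^3,\qquad\mathbb E|\mathcal D'\mathcal D\bar B|^2\le5n^3,$$
the last for square $B$. Finally, (5) gives
$$\mathbb E_W[BW]=\frac\alpha{\sqrt n}\mathcal D\bar B,\qquad\mathbb E_W[WBW]=\frac1n\bar B^\top+\frac{\alpha^2}n\mathcal D'\mathcal D\bar B.$$
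Their mean squared Frobenius norms are at most $2\alpha^2n$ and $(1+\sqrt5)^2\alpha^4n\le16\alpha^4n$. ∎

### A.5 Proof of Theorem 5.8

**The federation.** Let $\Xi=(C_0T)^q$, where $C_0$ is a large absolute constant. A small enough $c$ ensures $625\,\Xi\le\kappa$. Put
$$a=25\mu,\qquad y=a\Xi,\qquad\alpha=\frac\delta{48y},\qquad\beta=\alpha\sqrt\Xi\le\frac1{1200\sqrt\Xi}.$$
Take $n=K=\lceil\alpha^{-2}\rceil$ and $d=2n$.

Draw independent matrices $X,W_1,\dots,W_K$ as in Lemma 5.7, and an independent uniform unit vector $u\in\mathbb R^n$. With $Y_k=X+\alpha W_k$ and $\rho=\zeta/(35\sqrt y)$, define
$$A(Y)=\begin{pmatrix}\sqrt a\,I&0\\-\sqrt y\,Y&\sqrt y\,I\end{pmatrix},\qquad A_k=A(Y_k),\qquad b_k=\rho\begin{pmatrix}0\\W_ku\end{pmatrix}.$$
Each client's flat subspace is slightly tilted, and its labels are correlated with the tilt.

Write $\operatorname{avg}$ for the average over clients, and set
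$$\bar W=\operatorname{avg}W_k,\qquad\Sigma=\operatorname{avg}(W_k-\bar W)^\top(W_k-\bar W).$$
Let $\mathcal E$ be the event that $X$ and all $W_k$ have norm at most $3$ and that $u^\top\Sigma u\ge1/2$.

We use the bound $\Pr(\|W\|>2+x)\le e^{-nx^2/2}$ (Davidson & Szarek, 2001). Also, $nK\,u^\top\Sigma u$ is chi-squared with $n(K-1)$ degrees of freedom. Since $n=K\ge1200^2$, we get $\Pr(\mathcal E)\ge0.99$.

**Checking the Hessians.** On $\mathcal E$ we have $\|Y_k\|\le4$. The matrix $A_k$ is $\operatorname{diag}(\sqrt aI,\sqrt yI)$ times a shear, and both the shear and its inverse have norm at most $5$. Hence
$$\mu I\preceq H_k\preceq25yI\preceq LI.$$
The same holds for $H_X=A(X)^\top A(X)$. Moreover,
$$\|H_k-H_X\|\le y\big(\|Y_k^\top Y_k-X^\top X\|+\|Y_k-X\|\big)\le24\alpha y=\delta/2.$$
Take as scales the lines of an eigenbasis of $H_X$. The off-diagonal part of each $H_k$ has norm at most $\delta$. Corresponding diagonal entries differ by at most $\delta\le\mu$. So Assumption 5.3 holds with $\omega=2$.

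**Locating the optimum.** Use coordinates $z=(z_1,z_2)=A(X)\theta$. Then
$$A_k\theta=(I-\beta S_k)z,\qquad S_k=\begin{pmatrix}0&0\\W_k&0\end{pmatrix},\qquad S_k^2=0.$$
With $v=\beta z_1+\rho u$, the pooled loss is $\frac12\|z_1\|^2+\frac12\operatorname{avg}\|z_2-W_kv\|^2$. Its minimizer satisfies
$$v^*=\rho(I+\beta^2\Sigma)^{-1}u,\qquad z_1^*=-\beta\Sigma v^*,\qquad z_2^*=\bar Wv^*.$$

On $\mathcal E$ we have $\Sigma\preceq9I$ and $\|v^*\|\le\rho$. Each residual $A_k\theta^*-b_k=(z_1^*,(\bar W-W_k)v^*)$ thus has norm at most $7\rho$. It follows that
$$\|\nabla f_k(\theta^*)\|\le35\sqrt y\,\rho=\zeta,\qquad\|\theta^*\|\le4\rho/\sqrt\mu\le\zeta/\mu.$$
Also $-u^\top z_1^*\ge\beta\rho\,u^\top\Sigma u/(1+9\beta^2)\ge\beta\rho/3$. Writing $\Pi\theta=z_1/\sqrt a$ for the first $n$ coordinates of $\theta$,
$$\|\Pi\theta^*\|\ge\rho\Delta,\qquad\Delta:=\frac\beta{3\sqrt a}=\frac{\alpha\Xi}{3\sqrt y},\qquad\rho\Delta\ge\frac{c\,\delta\zeta}{\mu^2\Xi}.\tag{6}$$

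**Linearizing the method.** Fix all seeds, and consider a descent method. The new residual $A_k\theta_k^t-b_k$ is no longer than the old residual $A_k\theta^t-b_k$, which is a linear function of $(b_k,\theta^0,\dots,\theta^t)$. So the new residual vanishes at the origin, and its derivative there obeys the same inequality. That derivative therefore factors through the old residual. To first order,
$$A_k\theta_k^t-b_k=C_{t,k}(Y_k)(A_k\theta^t-b_k),\qquad\|C_{t,k}\|\le1.\tag{7}$$
In particular, the history contributes no first-order term. For a contractive method, the same argument gives
$$\theta_k^t-m_k=C_{t,k}(Y_k)(\theta^t-m_k),\qquad\|C_{t,k}\|\le1.\tag{8}$$

In either case $C_{t,k}$ is a measurable function of $Y_k$ alone. Set it to $I$ when $\|Y_k\|>4$. Let $B_{t,k}$ be the last $n$ columns of $I-C_{t,k}$, and let $B'_{t,k}$ be the first $n$ rows of $B_{t,k}$. Both have norm at most $2$.

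On $\mathcal E$, the chain rule gives $\theta^t=\rho\dot\theta^t+o(\rho)$ as $\rho\to0$, where $\dot\theta^t$ follows the linearized recursion from $\dot\theta^0=0$.

**Bounding the signal in one round.** Define
$$F_t=\operatorname{avg}B_{t,k}(Y_k)W_ku,\qquad F'_t=\operatorname{avg}W_kB'_{t,k}(Y_k)W_ku.$$
Given $(X,u)$, the summands of $F_t$ are independent and have second moments at most $4$. Their average has mean $\mathbb E_W[B(X+\alpha W)W]u$, where $B=\operatorname{avg}B_{t,k}$.

Since $\mathbb E_u\|Mu\|^2=\|M\|_F^2/n$ for a fixed matrix $M$, Lemma 5.7 gives
$$\mathbb E\|F_t\|^2\le8\alpha^2+4/K\le12\alpha^2.$$
The second part of the lemma and $\mathbb E\|W\|^4\le C$ similarly give $\mathbb E\|F'_t\|^2\le C\alpha^2$. These expectations are not conditioned on $\mathcal E$. By Markov's inequality, with probability at least $0.9$,
$$\sum_{t<T}(\|F_t\|+\|F'_t\|)\le C_1\alpha T,\tag{9}$$
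where $C_1$ is an absolute constant independent of $C_0$. Assume now that $\mathcal E$ and (9) hold.

**Bounding $\dot\theta^T$ for contractive methods.** Here $m_k=\rho(0,W_ku)/\sqrt y$. Averaging (8) gives
$$\dot\theta^{t+1}=(\operatorname{avg}C_{t,k})\dot\theta^t+F_t/\sqrt y.$$
Hence $\|\Pi\dot\theta^T\|\le C_1\alpha T/\sqrt y$. Since $\Xi=C_0T$, this is at most $\Delta/4$ for $C_0\ge12C_1$.

**Bounding $\dot\theta^T$ for descent methods.** Put $\dot z^t=A(X)\dot\theta^t$. Since $(I-\beta S_k)^{-1}=I+\beta S_k$, equation (7) gives
$$\dot z^{t+1}=\operatorname{avg}\big[(I+\beta S_k)C_{t,k}(I-\beta S_k)\big]\dot z^t+F_t+(0,\beta F'_t).$$
The averaged matrix has norm at most $(1+3\beta)^2$, and $\beta T\le1/1200$. Hence $\|\dot z^T\|\le2C_1\alpha T$. Since $\beta=C_0\alpha T$, we again get $\|\Pi\dot\theta^T\|\le\Delta/4$ for $C_0\ge24C_1$.

**Fixing an instance.** On $\mathcal E$, the ratio $\theta^T/\rho$ converges to $\dot\theta^T$ pointwise, and so in probability. For every sufficiently small $\rho$, the event that $\mathcal E$ holds and $\|\Pi\theta^T\|\le\rho\Delta/2$ therefore has probability at least $0.85$ over the federation and the seeds.

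Some fixed federation in $\mathcal E$ then has this property with probability at least $3/4$ over the seeds. By (6), its error is at least $\rho\Delta/2\ge c\delta\zeta/(\mu^2T^q)$. ∎

**Proof of Remark 5.9.** The linearized upload of client $k$ is $U_{t,k}(Y_k)m_k$ plus a linear function of the broadcasts, where $\|U_{t,k}\|\le\Lambda$. By superposition, the linearized output is
$$\sum_tJ_t\operatorname{avg}U_{t,k}(Y_k)m_k,$$
where $J_t$ is the response to an error in the $t$-th average and $\|J_t\|\le\Gamma$. The argument for (9) bounds this output by $C\Lambda\Gamma T\alpha\rho/\sqrt y$. The contractive case now applies with $\Xi=C_0\Lambda\Gamma T$. ∎

### A.6 Proof of Corollary 5.10

For the upper bound, put $\ell=\ln(4/\varepsilon)$ and $N=\lceil s\ell\rceil$. Theorem 5.5 gives error at most $\varepsilon\zeta/\mu$ for either of the choices
$$s=\max\{4\omega,\ C\omega\ell\delta/(\mu\varepsilon)\}\qquad\text{or}\qquad s=4\kappa.$$

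For the lower bound, $R\ge1$, and Theorem 5.8 gives $R\ge c\min\{\kappa,\delta/(\mu\varepsilon)\}$. Now apply that theorem with $L$ replaced by $\omega\mu$ and $\delta$ replaced by $\mu$. Viewed as a single scale, the resulting federation satisfies Assumption 5.3 with parameter $\omega$ and zero coupling. Hence $R\ge c\min\{\omega,1/\varepsilon\}$. ∎
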